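# Identification, Minimax Inference and Model Selection for the Controlled Direct Effect without Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured mediator–outcome confounding, the controlled direct effect (CDE) is usually identified through an instrumental variable (IV) and a no-interaction assumption. We show that, for a mediator with $K$ values, randomization of the exposure can replace the IV even when effects are heterogeneous. We study two outcome models. In the first, individual effects are random, with unknown laws in an infinite-dimensional class. In the second, the unmeasured confounder modifies the effects through unknown scale factors. For each model we give a necessary and sufficient condition, involving only the mediator distribution, under which the data leave finitely many values of CDE whatever the confounding. For finite-dimensional versions of the first model, we construct confidence sets that are valid in finite samples and shrink at a polynomial rate, uniformly over confounding mechanisms. The minimax length is $n^{-\Theta(1/K^2)}$, and it is of exact order $n^{-1/8}$ for a binary mediator with constant effects. For almost every mechanism, CDE is point identified and estimable at rate $n^{-1/2}$, however weakly the exposure affects the mediator. Estimation and model selection are then both doubly robust.

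**Keywords**: double robustness, effect heterogeneity, minimax rate, model selection, unmeasured confounding

## 1 Introduction

The controlled direct effect (CDE) measures the effect of an exposure when a mediator is held at a chosen level (Robins and Greenland, 1992). Orihara et al. (2024) use it to study how a TCF7L2 variant affects HbA1c at different levels of smoking. The variant can be treated as randomized. Smoking cannot, and some common causes of smoking and HbA1c are likely to be unmeasured.

Their solution combines instrumental variables (IVs) for the mediator with an assumption of no additive interaction with the unmeasured confounder. They report two obstacles. The available IVs are weak, and their model selection criterion is shown to be consistent only under a correct baseline outcome model, which involves that confounder. This raises the question of how much can be learned from randomization of the exposure alone.

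Most earlier methods add another source of identification. Frölich and Huber (2017) use an IV for the mediator. Ten Have et al. (2007) and Small (2012) use covariates that modify the effect of the exposure on the mediator. Fulcher et al. (2019) and Sun and Ye (2020) use heteroscedasticity under a model for the mediator, and Kivva et al. (2025) use higher moments in linear structural models. The idea of drawing several estimating equations from one randomization goes back at least to Robins and Greenland (1994).

The closest result is due to Loh (2019). He considers an additive model with a discrete regressor and a binary instrument that is independent of the error. Under moment and relevance conditions, he proves that the identified set is finite and generically a point, and he gives a $\sqrt n$-consistent estimator at regular laws. With the exposure as the instrument, this applies to CDE. However, it requires constant effects and an exposure that moves the mediator, and it gives no rate that is uniform over confounding mechanisms.

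In this manuscript, we address these three restrictions and leave the mediator mechanism unspecified.

1. We characterize when CDE is identified up to a finite set under random effects with unknown laws (Theorem 1), and under effects modified by the unmeasured confounder (Theorem 2). The second result uses neither an IV nor the no-interaction assumption.
2. We bound the minimax length of confidence sets from both sides (Theorem 3). The two exponents agree for a binary mediator with constant effects, and differ by a factor below two for any number of levels.
3. We show that CDE generically has no weak identification problem (Theorem 4), and obtain a doubly robust, consistent model selection criterion (Theorem 5).

Section 2 gives the assumptions. Sections 3 to 5 treat identification, inference and model selection. Section 6 returns to the example, and Section 7 discusses limitations. Regularity conditions and proofs are in Appendices A and B.

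## 2 Preliminaries

We observe $n$ i.i.d. copies of $(A,M,X,Y)$. Here $A\in\{0,1\}$ is the exposure, $X$ contains measured confounders, and the mediator $M$ takes values in a set $\mathcal M\ni0$ of size $K\ge2$. Let $U$ be an arbitrary unmeasured confounder. The potential outcomes $Y_{am}$ are integrable and satisfy $Y=Y_{AM}$. The target is
$$\Delta(m)=\mathrm E[Y_{1m}-Y_{0m}].$$

**Assumption 1** (Independence). For all $(a,m)$, $Y_{am}\perp\!\!\!\perp(A,M)\mid X,U$. Also $A\perp\!\!\!\perp U\mid X$, and $e(X)=\Pr(A=1\mid X)\in(0,1)$.

These are the independence conditions of Orihara et al. (2024) that do not involve the IV. If only means are restricted, they give a single linear equation for all the effects. We therefore restrict distributions.

**Assumption 2** (Outcome Model). Given $(X,U)$, $Y_{am}$ has the law of
$$g(a,m)+\sigma_{am}V+\varepsilon_{am}.$$
The conditional law of $V$ given $(X,U)$ is arbitrary but does not depend on $(a,m)$. Each $\varepsilon_{am}$ has mean zero and is independent of $(V,X,U)$. One of the following holds.

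- **Model I.** $\sigma_{am}=1$, and $g=g_\xi$ with $g_\xi(a,m)=a\,\tau_1(m)^\top\xi_1+\tau_2(m)^\top\xi_2$. The functions $\tau_1,\tau_2$ are known, $\tau_2(0)=0$, and the components of $\tau_1$ are linearly independent.
- **Model II.** $\varepsilon_{am}=0$, while $g$ and $\sigma_{am}>0$ are unrestricted.

Model I implies no additive interaction, and $\Delta(m)=\tau_1(m)^\top\xi_1$. We call it *saturated* if $g_\xi$ ranges over all functions with $g(0,0)=0$. In Model II, the conditional effect $\mathrm E[Y_{am}-Y_{00}\mid X,U]$ may depend on $U$.

Let $p_a(m)=\mathrm E[\Pr(M=m\mid A=a,X)]$, assumed positive, and let $p=(p_0,p_1)$.

**Assumption 3** (Mediator Distribution).

(a) If $g_\xi(1,M)$ under $p_1$ has the same law as $g_\xi(0,M)$ under $p_0$, then $\xi_1=0$.

(b) If $p_1(S)=p_0(T)$ for $S,T\subset\mathcal M$, then $S=T=\emptyset$ or $S=T=\mathcal M$.

Part (b) is the relevance condition of Loh (2019), and is used only for Model II. Part (a) allows $p_1=p_0$. In the saturated model, it says that $p_1(S)=p_0(T)$ only for $S=T$. In the model with terms $a$, $am$ and $m$, comparing ranges shows that it fails only if $p_1$ is the mirror image of $p_0$.

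We call $j=(a,m)$ a *cell* and write $\mathrm I_j$ for the indicator of $(A,M)=j$. Define
$$\omega=\frac{A-e(X)}{e(X)\{1-e(X)\}},\qquad C_j(t)=\mathrm E[\omega\,\mathrm I_j\,e^{itY}],\qquad w_j=C_j(0)=(2a-1)p_a(m).$$
A set of cells $G$ is *balanced* if $\sum_{j\in G}w_j=0$.

We may take $V$ independent of $(A,M)$ given $(X,U)$. Then $V\perp\!\!\!\perp A\mid X$, so $\mathrm E[\omega e^{itV}]=0$. Let $\chi_j$ be the characteristic function of $g(j)+\varepsilon_j$. Since $C_j(t)=\chi_j(t)\,\mathrm E[\omega\,\mathrm I_j\,e^{it\sigma_jV}]$, we obtain, when no $\chi_j$ vanishes,
$$\sum_j\frac{C_j(t/\sigma_j)}{\chi_j(t/\sigma_j)}=0\qquad(t\in\mathbb R).\tag{2.1}$$

## 3 Identification without Instrumental Variables

A value is called *compatible* if it arises from a joint law that satisfies the stated assumptions and reproduces the observed law.

### 3.1 Random Effects with Unknown Laws

Condition **C.1** asks that the characteristic function of each $\varepsilon_{am}$ be entire and have no zeros. This covers constants, normal laws with cell-specific variances, and every infinitely divisible law with a finite moment generating function. The $2K$ laws are unknown and may all differ.

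**Theorem 1.** *Suppose Assumption 1, Model I and **C.1**. If Assumption 3(a) holds, only finitely many functions $\Delta(\cdot)$ are compatible. If it fails, there is an observed law with the same $p$ for which some $\Delta(m)$ can take every real value.*

The counterexample in the second statement has no confounding. Thus, if CDE is finitely identified at the unconfounded law of that example, no confounding mechanism with the same $p$ can create a continuum of values.

"Finitely many" cannot be replaced by "one". Let $V$ be uniform on $(0,1)$ and independent of $A$. Put $M=\mathrm I\{V>1-\pi\}$ with $\pi\ne1/2$, and $Y=V$. Then $\Delta\equiv0$. But $V-A(M-\pi)$ is also uniform in both arms, so $\Delta(m)=m-\pi$ is compatible too.

### 3.2 Effects Modified by the Unmeasured Confounder

Condition **C.2** is a smoothness condition on the observed outcome. It holds, for example, when $Y$ contains an independent normal error.

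**Theorem 2.** *Suppose Assumption 1, Model II and **C.2**. If Assumption 3(b) holds, only finitely many families of marginal laws of the $Y_{am}$ are compatible, and hence only finitely many functions $\Delta(\cdot)$. If it fails, there is an observed law with the same $p$, satisfying **C.2**, for which each $\Delta(m)$ can take every real value.*

Comparing the two theorems shows the cost of effect modification. In Model I, the exposure need not affect the mediator. In Model II, it must.

## 4 Estimating Strategy and Minimax Rates

### 4.1 Estimating Equations

We now work in Model I. Fix $d\ge1$, and let only the first $d$ cumulants of $g(j)+\varepsilon_j$ depend on the cell (**C.3**). Constant effects correspond to $d=1$, and normal effects with cell-specific variances to $d=2$.

Let $\gamma_{jl}$ be the $l$th cumulant of $\varepsilon_j$ minus that of $\varepsilon_{00}$. The parameter is $\theta=(\xi,\gamma)$, with true value $\theta^0$ in a compact box $\Theta$. Define
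$$\kappa=dK(2K-1)-2K+2,\qquad D=\max\{\kappa,\ d(4K-1)\},$$
$$q_j(t;\theta)=g_\xi(j)\,t+\sum_{l=2}^d\gamma_{jl}\frac{t^l}{l!},\qquad c_j(t)=\sum_{k=0}^Dc_{jk}t^k,\qquad c_{jk}=\frac{\mathrm E[\omega\,\mathrm I_jY^k]}{k!}.$$
Let $\Psi(\theta;c)$ be the vector of coefficients of $t,\dots,t^D$ in $\sum_jc_j(t)e^{-q_j(t;\theta)}$. Conditioning on $(X,U)$ gives
$$c_j(t)\equiv e^{q_j(t;\theta^0)}\sum_{k=0}^D\mathrm E[\omega\,\mathrm I_jY_{00}^k]\frac{t^k}{k!}\pmod{t^{D+1}}.\tag{4.1}$$
Since $\mathrm E[\omega Y_{00}^k]=0$, we have $\Psi(\theta^0;c)=0$. The function $\Psi$ is polynomial in $\theta$ and linear in $c$. Hence there is a known $C_0$ such that, on $\Theta$,
$$\|\Psi(\theta;c)-\Psi(\theta;c')\|\le C_0\|c-c'\|.\tag{4.2}$$

### 4.2 Confidence Sets

Let $\mathfrak P$ be the class of laws satisfying Assumption 1, Model I, **C.3** and **C.4**. It has a known propensity score and a moment bound, and it keeps $p$ away from violations of Assumption 3(a). The confounding is otherwise unrestricted.

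Let $\hat c$ be the sample version of $c$. Then $\mathrm E\|\hat c-c\|^2\le B_1/n$ for a known $B_1$. Following the test-inversion approach of Stock and Wright (2000), define for $\alpha\in(0,1)$
$$CS(m)=\Big\{\tau_1(m)^\top\xi_1:\ \theta\in\Theta,\ \|\Psi(\theta;\hat c)\|\le C_0\sqrt{B_1/(n\alpha)}\Big\}.$$
We write $|CS(m)|$ for its Lebesgue measure.

**Theorem 3.**

*(i) There are constants $N$ and $C$ such that the following holds for every $n$ and every law in $\mathfrak P$. With probability at least $1-\alpha$, $\Delta(m)\in CS(m)$ for all $m$. Each $CS(m)$ is a union of at most $N$ intervals, and*
$$\mathrm E|CS(m)|\le Cn^{-1/(2\kappa)}.$$

*(ii) Suppose that the model is saturated, that $0$ is interior to $\Theta$, and that **C.4** admits some $p$ with $p_1$ uniform. There is $c_0>0$ such that, for large $n$, every confidence set $CS'$ for $\Delta(m)$ with coverage $1-\alpha$ over $\mathfrak P$ satisfies*
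$$\sup_{\mathfrak P}\mathrm E|CS'|\ge c_0\,n^{-1/(2K^2)}.$$

For $d=1$ we have $\kappa=2K^2-3K+2<2K^2$. If also $K=2$, then $\kappa=K^2=4$, so the minimax length is of exact order $n^{-1/8}$.

Part (i) covers laws at which $\xi_2$ is not identified at all. Its proof adapts the Wronskian method for vanishing sums (Brownawell and Masser, 1986) to approximate equations. Part (ii) uses moment matching, as in lower bounds for finite mixtures (Heinrich and Kahn, 2018).

## 5 Double Robustness and Model Selection

### 5.1 Doubly Robust Estimation

The slow rates of Theorem 3 come from special confounding mechanisms. To describe the typical case, write
$$\Pr(M=m\mid A=1,X,U)=\Pr(M=m\mid A=0,X,U)+\eta\,\varsigma_m(X,U),\qquad 0\le\eta\le1.$$
Here $\eta$ is the strength of the effect of the exposure on the mediator, and $\sum_m\varsigma_m=0$. Let $\varphi_m(t)$ and $\psi_m(t)$ be the polynomials whose coefficients of $t^k/k!$, for $k\le D$, are
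$$\mathrm E[\Pr(M=m\mid A=0,X,U)\,Y_{00}^k]\quad\text{and}\quad\mathrm E[\varsigma_m(X,U)\,Y_{00}^k].$$
Fix their constant terms. Collect the other coefficients of all $\varphi_m$, and of $\psi_m$ for $m\ne0$, in a vector $u\in\mathbb R^{(2K-1)D}$. The attainable vectors have nonempty interior, as one sees by perturbing positive densities.

For any estimator $\hat c$, let $\hat\theta$ minimize $\|\Psi(\theta;\hat c)\|$ over $\Theta$, and put $\hat\Delta(m)=\tau_1(m)^\top\hat\xi_1$.

**Theorem 4.** *Suppose Assumption 1, Model I and **C.3**. For every $u$ outside a closed Lebesgue-null set, there is a constant $C$ such that, for all $\eta\in[0,1]$ and all $\hat c$,*
$$\max_m|\hat\Delta(m)-\Delta(m)|+\eta\max_j|g_{\hat\xi}(j)-g_{\xi^0}(j)|\le C\|\hat c-c\|.$$

Taking $\hat c=c$ gives point identification of CDE. The bound for the mediator effects deteriorates as $\eta\to0$, but the bound for CDE does not.

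When $e(X)$ is unknown, we use two working models:

- $\mathcal M^e$, for the propensity score;
- $\mathcal M^\mu$, for the regressions $\mathrm E[\mathrm I\{M=m\}Y^k\mid A=a,X]$.

Each $c_{jk}$ is a multiple of an ordinary covariate-adjusted mean. Under the usual conditions for parametric working models, augmented inverse probability weighting therefore gives
$$\|\hat c-c\|=O_p(n^{-1/2})\tag{5.1}$$
if either $\mathcal M^e$ or $\mathcal M^\mu$ is correct (Bang and Robins, 2005). By Theorem 4, $\hat\Delta$ inherits this double robustness. Both working models concern observed variables only.

### 5.2 Model Selection Consistency

A candidate model is a set $J$ of coordinates of $\xi_1$. Let $\Theta_J$ be the part of $\Theta$ on which the other coordinates of $\xi_1$ vanish. We assume that the support $J^0$ of $\xi_1^0$ is a candidate. In the manner of Nishii (1984) and Andrews and Lu (2001), define
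$$GIC(J)=n\min_{\theta\in\Theta_J}\|\Psi(\theta;\hat c)\|^2+\lambda_n|J|,\qquad\lambda_n\to\infty,\quad\lambda_n/n\to0.$$

**Theorem 5.** *Under the conditions of Theorem 4 and (5.1), the minimizer $\hat J$ of $GIC$ satisfies $\Pr(\hat J=J^0)\to1$. This holds along every sequence $\eta_n\in[0,1]$.*

Selection is thus doubly robust, and it needs no baseline outcome model. Orihara et al. (2024) note that their criterion lacks double robustness.

## 6 Implications for the UK Biobank Example

The largest model in the data analysis of Orihara et al. (2024) has terms $a$, $am$ and $m$. Their mediator ranges from 0 to 25, with reported means 3.96 and 3.97 in the two exposure groups. Mirror-image distributions would have means summing to 25, so these summaries support Assumption 3(a).

The same summaries suggest that $\eta$ is small. If $A\perp\!\!\!\perp(M,Z)\mid X$, where $Z$ is their IV, then $\mathrm E[\{A-e(X)\}ZM]=0$ and the matrix inverted by their estimator is asymptotically singular. Theorems 1 and 3 to 5 include this regime. We have not reanalyzed the data.

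## 7 Discussions and Conclusions

With a discrete mediator, one randomized exposure reduces CDE to finitely many values under arbitrary confounding, in models that allow substantial effect heterogeneity. In Model I with finitely many free cumulants, it also supports uniformly valid inference.

The results have limitations. Assumption 2 restricts distributions, so it does not contain the mean model of Orihara et al. (2024), and it excludes effect modification by $X$ beyond the scale factors. The worst-case rates are slow, and the estimators use high moments, which may be unstable in moderate samples. We have not studied their numerical performance.

Three problems remain open. The two exponents in Theorem 3 differ when $K\ge3$ or $d\ge2$. We have no rates for Model II. Theorems 1 and 2 also do not cover unknown scale factors and random effects together.

## Appendix A: Regularity Conditions

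**C.1** The characteristic function of each $\varepsilon_{am}$ extends to an entire function without zeros.

**C.2** For some $b>0$ and all $j$, $C_j(t)=O(\exp(-|t|^b))$ as $|t|\to\infty$.

**C.3** $\mathrm E|Y_{am}|^D<\infty$. The cumulants of $\varepsilon_{am}$ of orders $d+1,\dots,D$ do not depend on $(a,m)$. The value $\theta^0$ lies in a known compact box $\Theta$.

**C.4** The function $e$ is known and bounded away from 0 and 1, and $\mathrm E[Y^{2D}]\le B$ for a known $B>0$. The vector $p$ lies in a fixed compact semialgebraic set $\mathcal P$ on which Assumption 3(a) holds.

Assumption 3(a) fails exactly when all level sets of some $g_\xi$ with $\xi_1\ne0$ are balanced. This confines $p$ to a finite union of linear subspaces. Thus $\mathcal P$ can be a closed neighborhood of any admissible $p$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We use the theorem of Borel (1897): if entire functions have nonconstant pairwise differences, their exponentials are linearly independent over $\mathbb C$.

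**Lemma 1.** *Let $q_1^{(\nu)},\dots,q_h^{(\nu)}$, $\nu\ge1$, be entire functions vanishing at 0. Suppose that $\nu\mapsto q_k^{(\nu)}-q_l^{(\nu)}$ is injective whenever $k\neq l$. For any $\nu_0$ there are $\nu_0<\nu_1<\dots<\nu_h$ with $\det[\exp q_k^{(\nu_l)}]_{l,k}\not\equiv0$.*

*Proof.* For a permutation $\pi$, put $Q_\pi=\sum_lq_{\pi(l)}^{(\nu_l)}$. If $l$ is the largest index moved by $\pi$, then $Q_\pi-Q_{\rm id}$ depends only on $\nu_1,\dots,\nu_l$ and is injective in $\nu_l$. Choose $\nu_1,\nu_2,\dots$ in turn, avoiding finitely many values at each step, so that $Q_\pi\neq Q_{\rm id}$ for all $\pi\ne\mathrm{id}$. The determinant is $\sum_\pi\pm e^{Q_\pi}$. Distinct exponents have nonconstant differences because they vanish at 0. After equal exponents are collected, $e^{Q_{\rm id}}$ has coefficient 1. Borel's theorem finishes the proof. ∎

Suppose that compatible models, indexed by $\nu=1,2,\dots$, have pairwise distinct $\xi_1^{(\nu)}$. By **C.1**, $\chi_j^{(\nu)}=\exp q_j^{(\nu)}$ with $q_j^{(\nu)}$ entire and vanishing at 0. Its derivative at 0 is $ig^{(\nu)}(j)$.

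Pass to a subsequence on which each difference $q_j^{(\nu)}-q_k^{(\nu)}$ is either constant or injective in $\nu$. Constancy divides the cells into classes $G$. Choose one cell in each class and denote its exponent by $q_G^{(\nu)}$. The continuous function
$$C_G=\sum_{j\in G}C_j\exp\big(q_G^{(\nu)}-q_j^{(\nu)}\big)$$
does not depend on $\nu$. By (2.1), $\sum_GC_G\exp(-q_G^{(\nu)})=0$ for every $\nu$. Lemma 1 shows that every $C_G$ vanishes outside a discrete set. Hence $C_G(0)=0$, so every class is balanced.

Let $\xi$ be the difference of two parameters in the subsequence. Then $g_\xi$ is constant on each class, so it has the same law in both arms. Assumption 3(a) gives $\xi_1=0$, a contradiction.

Conversely, let $\xi$ violate Assumption 3(a). Take no covariates, and let $Y\sim N(0,1)$ be independent of $(A,M)$. For any real $s$, the variable $U=V=Y-s\,g_\xi(A,M)$ is independent of $A$. Thus $Y_{am}=s\,g_\xi(a,m)+V$ is compatible and has $\Delta(m)=s\,\tau_1(m)^\top\xi_1$. This is a nonzero multiple of $s$ for some $m$. ∎

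### B.2 Proof of Theorem 2

Put $r_j=1/\sigma_j$ and $b_j=-g(j)/\sigma_j$. Equation (2.1) becomes $\sum_je^{ib_jt}C_j(r_jt)=0$. The map
$$R_{jk}(y)=(r_ky+b_k-b_j)/r_j$$
sends the conditional law of $Y_k$ given $(X,U)$ to that of $Y_j$. Therefore
$$\Pr(Y_j\le y)=\mathrm E\Big[\frac{1-A}{1-e(X)}\,\mathrm I\{R_{j,(0,M)}(Y)\le y\}\Big].$$
It suffices to show that every infinite sequence of compatible models has a subsequence on which all $R_{jk}$ are constant.

*Step 1: classes.* Pass to a subsequence on which each ratio $r_k^{(\nu)}/r_j^{(\nu)}$ is constant or strictly monotone. Constancy divides the cells into *groups*. Let $r_\beta^{(\nu)}$ be the value at a reference cell of group $\beta$. Number the groups $1,\dots,H$ so that each $r_{\beta+1}^{(\nu)}/r_\beta^{(\nu)}$ strictly decreases in $\nu$.

For $j$ in group $\beta$, put $x_j^{(\nu)}=b_j^{(\nu)}/r_\beta^{(\nu)}$. Pass to a further subsequence on which, within each group, every $x_j^{(\nu)}-x_k^{(\nu)}$ is constant or injective. Constancy divides each group into classes $G$, and $R_{jk}$ is constant for $j,k$ in one class.

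Let $x_G^{(\nu)}$ be the value at a representative of $G$. The function
$$C_G(t)=\sum_{j\in G}e^{i(x_j-x_G)t}\,C_j(r_jt/r_\beta)$$
does not depend on $\nu$, and
$$\sum_\beta\sum_{G\subset\beta}\exp\big(ix_G^{(\nu)}r_\beta^{(\nu)}t\big)\,C_G\big(r_\beta^{(\nu)}t\big)=0.\tag{B.1}$$

*Step 2: a dilation inequality.* By Lemma 1, there are successive finite index sets $I_1<\dots<I_H$ for which the square determinants
$$P_\beta(t)=\det\big[\exp(ix_G^{(\nu)}t)\big]_{\nu\in I_\beta,\ G\subset\beta}$$
are not identically zero. Choose $\pi_\beta>0$ with $\pi_{\beta+1}/\pi_\beta$ strictly between the values of $r_{\beta+1}^{(\nu)}/r_\beta^{(\nu)}$ at $\max I_\beta$ and at $\min I_{\beta+1}$. For $\nu\in I_\beta$, the numbers $r_{\beta'}^{(\nu)}/\pi_{\beta'}$ then strictly decrease in $\beta'$ up to $\beta$, and strictly increase afterwards.

In equation (B.1) for $\nu\in I_\beta$, replace $t$ by $\pi_\beta t/r_\beta^{(\nu)}$. The terms of group $\beta$ are then evaluated at $\pi_\beta t$. Those of any other group $\beta'$ are evaluated at $\pi_{\beta'}\ell t$, where $\ell$ belongs to a finite set $\mathcal L\subset(1,\infty)$. Put
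$$F(t)=\max_\beta\max_{G\subset\beta}|C_G(\pi_\beta t)|,\qquad P(t)=\prod_\beta P_\beta(\pi_\beta t).$$
All the exponentials have modulus 1, so Cramer's rule gives
$$|P(t)|\,F(t)\le C\max_{\ell\in\mathcal L}F(\ell t).\tag{B.2}$$
If $H=1$, the right side can be replaced by zero.

*Step 3: iteration.* The function $P$ is a nonzero sum of, say, $N$ exponentials with real frequencies. For such a sum, an interval $I$ and a set $E\subset I$ of positive measure, the inequality of Nazarov (1994) states that
$$\sup_I|P|\le(C|I|/|E|)^{N-1}\sup_E|P|.$$
Fix $T>0$. The integral of $|P|^2$ over an interval of length $T$ is a fixed positive definite form in coefficients of fixed modulus. So $\sup_I|P|$ is bounded below when $|I|\ge T$. Consequently, for all $\ell\ge1$ and $\epsilon\le1$,
$$\big|\{t\in[T,2T]:|P(\ell t)|\le\epsilon\}\big|\le C_T\,\epsilon^{1/N}.$$

There are at most $(k+1)^{|\mathcal L|}$ distinct products of $k$ elements of $\mathcal L$. By the Borel–Cantelli lemma, for almost every $t>0$ there is $c(t)>0$ such that $|P(\ell t)|\ge c(t)e^{-k}$ for every such product $\ell$ and every $k\geq0$. Iterating (B.2) $k$ times and using **C.2** gives
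$$F(t)\le C\{C/c(t)\}^k\,e^{k^2}\exp\{-c'(\ell_{\min}^kt)^b\}\longrightarrow0,$$
where $\ell_{\min}=\min\mathcal L>1$ and $c'>0$. By continuity $F(0)=0$, so every class is balanced. Under Assumption 3(b) there is only one class, as required.

*Converse.* Suppose that $p_1(S)=p_0(T)=\pi\in(0,1)$, and let $G=(\{1\}\times S)\cup(\{0\}\times T)$. Take $W\sim N(0,1)$ independent of $(A,M)$, and set $Y=(1+A)W$. For real $s$, the variable $U=V=W-s\,\mathrm I\{(A,M)\in G\}$ is independent of $A$. So
$$Y_{am}=(1+a)\big[V+s\,\mathrm I\{(a,m)\in G\}\big]$$
is compatible. It has $\Delta(m)=s\,[2\,\mathrm I\{m\in S\}-\mathrm I\{m\in T\}-\pi]$, and the bracket is nonzero. ∎

### B.3 Proof of Theorem 3(i)

Let $\mathbb F$ be the field of formal Laurent series in $\rho$ whose coefficients are meromorphic germs in a variable $s$ at a fixed point. Give it the ultrametric norm $|x|=2^{-\mathrm{ord}_\rho x}$ and the derivation $\partial=\partial/\partial s$. Nonzero real constants have norm 1.

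For $R\geq1$, extend the norm multiplicatively to $\mathbb F(t)$ by $|\sum x_kt^k|_R=\max_k|x_k|R^k$, and set $\partial t=0$. Then $|\partial x|_R\le|x|_R$, first for polynomials and then for quotients.

**Lemma 2.** *For each cell, let $c_j\in\mathbb F[t]$ and $q_j\in t\,\mathbb F[t]$ have coefficients of norm at most 1. Assume $\deg q_j\le d$, $\partial c_j=0$ and $\sum_jc_j(0)=0$. Suppose that the coefficients of $t^0,\dots,t^\kappa$ in $f=\sum_jc_je^{-q_j}$ have norm at most $\epsilon$. Let $R>1$ satisfy $\epsilon R^\kappa<1$. Then every class $G$ of the equivalence relation $|\partial q_j-\partial q_k|_R\le1$ satisfies*
$$\Big|\sum_{j\in G}c_j(0)\Big|<1.$$

*Proof.* We may assume that $G$ is not the set of all cells. Subtracting from every $q_j$ the exponent of one cell of $G$ preserves the hypotheses. Write $y_j=e^{-q_j}$ and $a_j=-\partial q_j$. Then $|a_j|_R\le1$ exactly when $j\in G$. Let $h\in[2,2K]$ be the number of distinct $a_j$.

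We have $\partial^ky_j=H_k(a_j)y_j$, where $H_0=1$ and $H_{k+1}(a)=\partial H_k(a)+aH_k(a)$. The polynomial $H_k(a_j)$ has degree at most $dk$ in $t$, and is divisible by $t$ for $k\ge1$. Since the multiplier depends only on $a_j$, we use one cell for each distinct value when constructing operators.

*Step 1: elimination.* Suppose that an operator in $\mathbb F(t)[\partial]$ sends $y_j$ to $b_jy_j$ and $y_k$ to $b_ky_k$, with $b_j,b_k\ne0$ and $a_j\neq a_k$. Put $\tilde a_j=a_j+\partial b_j/b_j$. Then $\partial-\tilde a_j$ kills $b_jy_j$, and it multiplies $b_ky_k$ by
$$a_k-a_j+\partial b_k/b_k-\partial b_j/b_j.$$
This is nonzero, because $a_k-a_j$ has degree at least 1 in $t$ and the logarithmic derivatives have degree at most 0.

We can therefore kill all but any one of the $h$ functions by an operator of order $h-1$ that does not kill the last. It follows that
$$W=\det[H_k(a_j)]_{0\le k<h,\ j}\ne0.$$

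*Step 2: a bounded projection.* Norm an operator by the largest $|\cdot|_R$ of its coefficients. This norm is submultiplicative by the Leibniz rule. Also, $|\tilde a_j|_R\le1$ exactly when $j\in G$.

Eliminating the $y_j$ with $j\in G$ by factors $\partial-\tilde a_j$ gives a monic operator $L$ of norm 1. Eliminating those with $j\notin G$ by factors $1-\tilde a_j^{-1}\partial$ gives an operator $T$ with $\|T-1\|<1$. The orders of $L$ and $T$ sum to $h$.

Right division by $L$ does not increase norms. For $S$ of order less than that of $L$, let $\Phi(S)$ be the remainder of $ST$. The map $\Phi$ is $\mathbb F(t)$-linear, and $\|\Phi(S)-S\|<\|S\|$ for $S\ne0$. It is therefore an isometry of a finite-dimensional space, and hence onto.

Take $S$ with $\Phi(S)=1$. Then $\Pi=ST=\sum_{k<h}\pi_k\partial^k$ satisfies
$$\Pi y_j=\mathrm I\{j\in G\}\,y_j,\qquad|\pi_k|_R\le1.$$

*Step 3: degrees.* By Cramer's rule, $\pi_k=W_k/W$, where $W_k$ is $W$ with row $k$ replaced by the indicator of $G$. Both determinants are divisible by $t^{h-2}$. Put $Q=W/t^{h-2}$ and $\Lambda_k=W_k/t^{h-2}$. Then
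$$\deg Q\le dh(h-1)/2-h+2\le\kappa,\qquad|\Lambda_k|_1\le|\Lambda_k|_R\le|Q|_R\le R^\kappa|Q|_1.$$

Let $f_G=\sum_{j\in G}c_jy_j$. Since $\Pi f=f_G$, we have $Qf_G=\sum_k\Lambda_k\partial^kf$ in $\mathbb F[[t]]$. Suppose that $|f_G(0)|=1$. Then all coefficients of $1/f_G$ have norm at most 1. Dividing by $f_G$ and comparing coefficients up to $t^\kappa$ gives $|Q|_1\le\epsilon R^\kappa|Q|_1$. This is impossible, since $Q\ne0$. ∎

We use the following standard facts about semialgebraic sets (van den Dries, 1998).

- They are closed under projection, and they admit semialgebraic choice functions.
- The fibers of a semialgebraic family have a bounded number of connected components.
- A nonzero semialgebraic function germ at $0^+$ is asymptotic to a constant times a rational power.

We also use the Puiseux theorem with a parameter (Pawłucki, 1984). If $F(s,\rho)$ is bounded and semialgebraic on $(0,1)\times(0,\rho_0)$, then for some integer $k\ge1$ and some interval of $s$, the function $F(s,\rho^k)$ extends analytically across $\rho=0$.

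By **C.4**, $c$ lies in a compact semialgebraic set $\mathcal C$ of arrays whose constant terms $(w_j)$ come from $\mathcal P$. Fix $m$ and define
$$Z(c,\epsilon)=\{\tau_1(m)^\top\xi_1:\ \theta\in\Theta,\ \|\Psi(\theta;c)\|\le\epsilon\}.$$
This is a union of at most $N$ intervals, with $N$ independent of $(c,\epsilon)$. Let $\ell(\epsilon)$ be the supremum of their lengths over $c\in\mathcal C$. It is bounded and semialgebraic. We claim that
$$\ell(\epsilon)\le C\epsilon^{1/\kappa}.\tag{B.3}$$

Otherwise, $\ell(\epsilon)\asymp\epsilon^a$ near 0 for some $0\le a<1/\kappa$. Choose positive integers $k_1,k_2$ with $a<k_1/k_2<1/\kappa$. Then $\ell(\rho^{k_2})>\rho^{k_1}$ for small $\rho$. Semialgebraic choice gives $c(\rho)\in\mathcal C$, $x(\rho)$ and $\theta(s,\rho)\in\Theta$ such that, for $0<s<1$,
$$\|\Psi(\theta(s,\rho);c(\rho))\|\le\rho^{k_2},\qquad\tau_1(m)^\top\xi_1(s,\rho)=x(\rho)+\rho^{k_1}s.$$
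Replace $\rho$ by a power, multiplying $k_1$ and $k_2$ accordingly, and shrink the range of $s$. All these functions then become analytic at $\rho=0$, and so define elements of $\mathbb F$ of norm at most 1.

Apply Lemma 2 with $\epsilon=2^{-k_2}$ and $2^{k_1}<R<2^{k_2/\kappa}$. It shows that every class is balanced for the limiting array $c(0)\in\mathcal C$. By Assumption 3(a), $\tau_1(m)^\top\xi_1$ vanishes whenever $g_\xi$ is constant on each class. It is therefore a real linear combination of the differences $g_\xi(j)-g_\xi(k)$ within classes.

These differences are the coefficients of $t$ in $q_j-q_k$, so their $s$-derivatives have norm at most $1/R$. But the $s$-derivative of $\tau_1(m)^\top\xi_1$ is $\rho^{k_1}$, whose norm is $2^{-k_1}>1/R$. This contradiction proves (B.3).

Coverage follows from (4.2) and Markov's inequality. Also by (4.2),
$$CS(m)\subset Z\big(c,\ C_0\sqrt{B_1/(n\alpha)}+C_0\|\hat c-c\|\big).$$
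The length bound follows from (B.3) and Jensen's inequality. ∎

### B.4 Proof of Theorem 3(ii)

We construct laws within chi-square distance $O(r^{2K^2})$ of one another whose values of CDE fill an interval of length of order $r$. All have constant effects, $U=V$, and $(M,V)$ independent of $X$ given $A$.

Choose distinct reals $v_m$, $m\in\mathcal M$, with $v_0=0$. Put $\mu_k=K^{-1}\sum_mv_m^k$ and $\mu_k'=\sum_mp_0(m)v_m^k$.

*Step 1: shifts in the exposed arm.* Define polynomials in $(r,z)$ by
$$S_0=1,\qquad S_k=r^k\mu_k+\mu_k'z^k\quad(1\le k<K),\qquad S_K=r^K\mu_K+z.$$
For $k>K$, define $S_k$ by Newton's identities, as the $k$th moment of $K$ equally weighted points whose first $K$ moments are $S_1,\dots,S_K$.

Set $z=r^Ks$, with $r>0$ and $|s|$ small. The Vandermonde matrix of the $v_m$ is invertible. So the implicit function theorem gives smooth real functions $\tilde x_m(s,r)$ such that $x_m=r\tilde x_m$ satisfies $K^{-1}\sum_mx_m^k=S_k$ for all $k$. Moreover,
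$$\tilde x_m(0,0)=v_m,\qquad\partial_s\tilde x_m(0,0)=\prod_{l\ne m}(v_m-v_l)^{-1}\neq0.\tag{B.4}$$

*Step 2: densities in the unexposed arm.* Write $S_k=\sum_lS_{kl}(r)z^l$. Define polynomials $a_m(t)$ by the Vandermonde system
$$\sum_mv_m^l\,a_m(t)=l!\sum_{k=l}^{K^2-1}S_{kl}(r)\frac{t^{k-l}}{k!}\qquad(0\le l<K).$$
Their coefficients are bounded for $r\le1$. Since $S_{ll}=\mu_l'$, we have $a_m(0)=p_0(m)$.

Let $\nabla=-d/dy$, and let $f$ be a logistic density of scale $\lambda$. Then $|\nabla^kf|\le C_k\lambda^{-k}f$ and $f(y+x)\le e^{|x|/\lambda}f(y)$. For a fixed large $\lambda$, the functions $f_m=a_m(\nabla)f$ satisfy $p_0(m)f/2\le f_m\le2f$, and $f_m$ integrates to $p_0(m)$.

We have $|z|^K\le r^{K^2}$, and $S_{kl}=0$ for $k<l<K$. By Taylor's theorem, both
$$K^{-1}\sum_mf(y-x_m)\qquad\text{and}\qquad\sum_mf_m(y-v_mz)$$
equal
$$\sum_{l<K}z^l\sum_{k<K^2}S_{kl}(r)\frac{\nabla^kf(y)}{k!}+O(r^{K^2})f(y).$$
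Their difference $R_s$, the first minus the second, thus satisfies $|R_s|\le Cr^{K^2}f$ and $\int R_s=0$.

*Step 3: the laws.* Define $P_s$ as follows.

- In arm 1, $(M,V)$ has density $f(v-x_m)/K$, and $g(1,m)=-x_m$.
- In arm 0, $(M,V)$ has density $f_m(v-v_mz)+\mathrm I\{m=0\}R_s(v)$, and $g(0,m)=-v_mz$.

For small $r$ these densities are positive, and $V$ has the same law in both arms. The observed densities of $(M,Y)$ are $f(y)/K$ in arm 1 and $f_m(y)+\mathrm I\{m=0\}R_s(y)$ in arm 0. Hence $\chi^2(P_s,P_0)\le Cr^{2K^2}$. After multiplying $Y$ by a fixed small constant, every $P_s$ lies in $\mathfrak P$.

By (B.4), the values $\Delta(m)=-x_m+v_mz$, rescaled by that constant, cover an interval $I$ of length at least $c'r$ as $s$ varies. Take $r$ to be a small multiple of $n^{-1/(2K^2)}$. The $n$-fold products of $P_s$ and $P_0$ are then within $(1-\alpha)/2$ in total variation. So each point of $I$ lies in $CS'$ with $P_0$-probability at least $(1-\alpha)/2$. Integrating over $I$ proves the bound. ∎

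### B.5 Proofs of Theorems 4 and 5

Put $\delta_j=q_j(\cdot;\theta^0)-q_j(\cdot;\theta)$. Since $\delta_{00}=0$, the vector $\delta$ of coefficients lies in a compact box in $\mathbb R^{d'}$, where $d'=d(2K-1)$. By (4.1) and $\sum_m\psi_m=0$, the vector $\Psi(\theta;c)$ consists of the coefficients of $t,\dots,t^D$ in
$$\sum_m\varphi_m\big(e^{\delta_{1m}}-e^{\delta_{0m}}\big)+\sum_{m\ne0}\eta\,\psi_m\big(e^{\delta_{1m}}-e^{\delta_{10}}\big).$$

Factor $e^x-e^y=(x-y)\mathcal E(x,y)$, where the power series $\mathcal E$ has constant term 1. The display becomes
$$\sum_{l=1}^{2K-1}z_l(t)\,u_l(t)\,\mathcal E_l(t;\delta).$$
Here the $u_l$ list the polynomials $\varphi_m$ and $\psi_m$, and the $z_l$ list $\delta_{1m}-\delta_{0m}$ and $\eta(\delta_{1m}-\delta_{10})$. Regard $z\in\mathbb R^{d'}$ as a free variable. Write $\mathcal A(\delta,u)z$ for the coefficients of $t,\dots,t^D$ in this sum. The matrix $\mathcal A$ is polynomial in $(\delta,u)$ and does not involve $\eta$.

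Fix $\delta$ and a unit vector $z$. Some $z_l$ has a lowest nonzero term, of order $k_0\le d$. For $k=1,\dots,D-d$, the coefficient of $t^{k_0+k}$ in the sum involves the $k$th coefficient of $u_l$ with a nonzero factor, and no later coefficient of $u_l$. So $\{u:\mathcal A(\delta,u)z=0\}$ has codimension at least $D-d$.

The pairs $(\delta,z)$ form a compact semialgebraic set of dimension at most $2d'-1<D-d$. Therefore the set of $u$ for which $\mathcal A(\delta,u)z=0$ at some pair is closed, semialgebraic and of positive codimension. For any other $u$, compactness gives $\|\mathcal A(\delta,u)z\|\ge c'\|z\|$ for all $\delta$ and $z$, with $c'>0$.

Reading off the coefficients of $t$ in the $z_l$, and using $\delta_{00}=0$ and $\eta\le1$, we obtain
$$\max_m|\tau_1(m)^\top(\xi_1-\xi_1^0)|+\eta\max_j|g_\xi(j)-g_{\xi^0}(j)|\le C\|\Psi(\theta;c)\|.\tag{B.5}$$
By (4.2) and the definition of $\hat\theta$, $\|\Psi(\hat\theta;c)\|\le2C_0\|\hat c-c\|$. This proves Theorem 4.

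For Theorem 5, (4.2) and (5.1) give $GIC(J^0)=\lambda_n|J^0|+O_p(1)$. If $J\supsetneq J^0$, then $GIC(J)\ge\lambda_n|J^0|+\lambda_n$.

If $J\not\supset J^0$, then (B.5) and the linear independence of the components of $\tau_1$ bound $\|\Psi(\theta;c)\|$ away from zero on $\Theta_J$, uniformly in $\eta$. So $GIC(J)$ exceeds a positive multiple of $n$ with probability tending to one. There are finitely many candidates, $\lambda_n\to\infty$ and $\lambda_n/n\to0$, so the result follows. ∎
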